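\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Zl}{\mathbb{Z}_{(2)}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\lm}{\mathtt{M}}
\newcommand{\ku}{\mathit{ku}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tate}{\widehat{H}}
\newcommand{\wmin}{w_{\min}}

\title{Exact Minimum Width and Unified Universality Threshold\\ for Deep Narrow Machines}
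\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how wide a deep network must be to approximate every continuous map $[0,1]^n\to\RR^m$ uniformly, whenever $n\ge 25m$. For ReLU networks the answer is exactly $n+m$. In this range, this closes the gap $n+1\le\wmin\le n+m$ left by Hanin and Sellke in 2017. The lower bound is not tied to one architecture. There is a target function that no machine of width $n+m-1$ approximates better than the zero function does, at any depth, provided that its layers are limits of injective maps. Arbitrary continuous activation functions can save at most one neuron. For all $m\le 2n$ we also prove $\wmin\ge n+\lfloor m/2\rfloor+1$. The proof of the main theorem turns a narrow approximant into a desuspension of a map out of the $n$-sphere, and uses connective $K$-theory to construct maps that have no such desuspension. As applications, we find the minimum width of fully-connected networks, invertible networks, augmented neural ODEs, and invertible group-convolutional networks.
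\end{abstract}

\section{Introduction}

A basic difficulty in deep learning theory is to tell what composition can achieve by itself. Most universality theorems let the width grow with the accuracy, and then the approximation can be carried out by a single hidden layer.

The theorems of \citet{Cybenko} and \citet{Hornik} are of this kind, as are their constructive versions through the ridgelet transform \citep{Murata,Candes}. \citet{Sonoda} extended the ridgelet transform to \emph{joint-group-equivariant machines} of any depth. Their aim is a principle that decides universality for many architectures at once, in place of a separate construction for each. Their deep machine is an integral over all parameters of a composite feature map, so its width is again unbounded. Their theorem does not say when the composite feature map is universal on its own.

To pose this question, we fix a width $w$ and consider the learning equation
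\begin{equation}\label{eq:learning}
 p\circ\phi_L\circ\cdots\circ\phi_1\circ\iota\approx f \quad\text{uniformly on }[0,1]^n .
\end{equation}
Here $\iota:\RR^n\to\RR^w$ and $p:\RR^w\to\RR^m$ are affine, the layers $\phi_i:\RR^w\to\RR^w$ come from the architecture, and the depth $L$ is free. The \emph{minimum width} $\wmin$ is the least $w$ for which \eqref{eq:learning} can be solved to any accuracy for every continuous $f:[0,1]^n\to\RR^m$.

For approximation in $L^p$ with $p<\infty$, the problem was raised by \citet{Lu} and has been solved for ReLU and leaky ReLU \citep{Park,Cai,Kim}. On a cube the answer is $\max(n,m,2)$.

For uniform approximation, \citet{Hanin} proved
\[
 n+1\le \wmin\le n+m
\]
for ReLU networks. \citet{Johnson} extended the lower bound to other activations \citep[see also][]{RenLim}, and \citet{Kidger} obtained the upper bound $n+m+2$ for a large class of activations. \citet{Park} showed $\wmin=3$ for $(n,m)=(1,2)$, and \citet{Kim} showed $\wmin\ge m+1$ for $n<m\le 2n$. \citet{Li} and \citet{Hwang23} reduced the leaky ReLU case to a question about embeddings. In this way \citet{Hwang23} obtained the upper bound $\max(2n+1,m)$, and the lower bound $4$ for $(n,m)=(2,2)$. When first derivatives must be approximated as well, \citet{Hwang25} found the exact width in certain cases, including $(8,8)$ and $(16,8)$. In the uniform norm with $m<n$, we know of no earlier improvement on the lower bound $n+1$. In particular, it was unknown whether a thousand outputs need more width than one output when the input dimension is large.

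We show that each output costs one neuron. The geometric reason is as follows. If the layers are injective, a solution of \eqref{eq:learning} moves each level set of $f$ close to an affine subspace of dimension $w-m$. We therefore look for a level set in $\RR^n$ that, together with its normal framing, cannot be compressed into $\RR^{n-1}$, even approximately. This is a problem in homotopy theory, and we solve it by a computation with integer-valued polynomials.

Our contributions are the following.
\begin{itemize}
\item For $n\ge25m$, we prove that $n+m$ is the exact width threshold for machines whose layers are limits of injective maps (Theorem~\ref{thm:main}). The lower bound drops by at most one if layers may also apply arbitrary continuous functions to single coordinates.
\item For all $m\le 2n$, we prove the lower bound $n+\lfloor m/2\rfloor+1$ (Theorem~\ref{thm:all}). For $m=n$, the width must thus exceed $3n/2$.
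\item We apply these results to fully-connected networks (Section~\ref{sec:fc}), invertible and residual networks (Section~\ref{sec:inv}), and group-convolutional networks (Section~\ref{sec:gc}).
\end{itemize}

\section{Preliminaries}

We recall two classical results from homotopy theory. They enter only through Theorem~\ref{thm:exist}, so a reader who accepts that theorem needs only the notation below.

\paragraph{Notation.}
Throughout, $n,m\ge1$. We write $|\cdot|$ for the Euclidean norm and $\|f\|:=\sup_{x\in[0,1]^n}|f(x)|$. For a based space $Y$, we write $\Sigma^mY=S^m\wedge Y$ for the $m$-fold suspension, and $Y_+$ for $Y$ with a disjoint base point added. The \emph{stable class} of a based map $S^{q+m}\to\Sigma^mY$ is its image in $\operatorname{colim}_k\pi_{q+k}(\Sigma^kY)$. A spectrum $Z$ is \emph{$t$-connective} if $\pi_iZ=0$ for $i<t$. A \emph{$C_2$-spectrum} is a spectrum with an action of the group $C_2=\{1,T\}$, in the homotopy coherent (Borel) sense. The Tate cohomology $\Tate(G)$ of a $C_2$-module $G$ consists of the two groups $\ker(1\mp T)/\operatorname{im}(1\pm T)$. It vanishes if $G$ is free over $\Zl[C_2]$ or is a $\QQ$-vector space.

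\subsection{Quadratic Construction and Hopf Invariant}

\begin{definition}
For a based space or spectrum $Z$ and $1\le m\le\infty$, put
\[
 D_mZ:=S^{m-1}_+\wedge_{C_2}(Z\wedge Z),
\]
where $T$ acts antipodally on the sphere and swaps the two copies of $Z$.
\end{definition}

\begin{theorem}[Approximation Theorem]\label{thm:may}
Let $Y$ be a connected based CW complex. Then $\Omega^m\Sigma^mY$ is weakly equivalent to a union of cofibrations $F_1\subset F_2\subset\cdots$, where $F_1\simeq Y$ is the canonical copy of $Y$ and
\[
 F_j/F_{j-1}\simeq \mathrm{Conf}_j(\RR^m)_+\wedge_{S_j}Y^{\wedge j}.
\]
Here $\mathrm{Conf}_j$ is the space of $j$-tuples of distinct points. Under these equivalences, suspension corresponds to the inclusion $\RR^m\subset\RR^{m+1}$.
\end{theorem}

A proof is in \citet[\S\S 2--6]{May72}. Note that $F_2/F_1\simeq D_mY$. We use the following consequence, a form of the metastable sequence of \citet{Milgram}.

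\begin{corollary}[Hopf Invariant]\label{cor:hopf}
Let $Z$ be a $t$-connective spectrum with $t\ge2$, let $Y=\Omega^\infty Z$, and let $2\le q\le 3t-2$. There are surjective homomorphisms
\[
 H_m:\pi_{q+m}(\Sigma^mY)\to\pi_q(D_mZ),\qquad m\ge1,
\]
under which suspension corresponds to the inclusion $D_mZ\to D_{m+1}Z$.
\end{corollary}

The deduction is given in Appendix~\ref{app:hopf}.

\subsection{Connective $K$-Theory and Adams' Theorem}

Let $\ku$ be the connective complex $K$-theory spectrum, localized at $2$. It is an $E_\infty$ ring spectrum \citep{May77}, and $\pi_*\ku=\Zl[\beta]$ with $\beta$ in degree $2$. Put
\[
 R:=\ku\wedge\ku ,
\]
and let $u,v\in\pi_2R$ be the images of $\beta$ from the two factors. Then $\pi_*R\otimes\QQ=\QQ[\sx,\sy]$, where $\sx:=u/2$ and $\sy:=v/2$.

\begin{theorem}[Adams]\label{thm:adams}
\leavevmode
\begin{enumerate}
\item The mod $2$ Hurewicz map is injective on the torsion subgroup of $\pi_*R$.
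\item The image of $\pi_{2h}R$ in $\QQ[\sx,\sy]$ is
\[
 A_h:=\bigl\{F\in\Zl[\sx,\sy]\text{ homogeneous of degree }h \;\big|\; F(c,1)\in2^h\Zl\text{ for all }c\in\Zl^\times\bigr\}.
\]
\end{enumerate}
\end{theorem}

This is the $2$-local form of the results in \citet[Part~III, \S17]{Adams}. See also \citet[\S3]{BOSS}. Since $u$ has zero mod $2$ Hurewicz image, part~1 shows that multiplication by $u$ annihilates all torsion in $\pi_*R$.

\section{Main Results}

We first define two classes of narrow machines. We then attach a target function to a map $S^n\to\Sigma^mY$, and show that a narrow approximant of the target desuspends the map. The main theorem follows once we have a map for which this is impossible.

\subsection{Deep Narrow Machine}

\begin{definition}[Layers and Machines]
A \emph{layer} is a continuous map $\RR^w\to\RR^w$. It is \emph{near-injective} if it is a locally uniform limit of injective layers, and \emph{elementary} if it changes at most one coordinate. A \emph{machine of width $w$} is a map
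\[
 \lm=p\circ\phi_L\circ\cdots\circ\phi_1\circ\iota:\RR^n\to\RR^m
\]
with affine maps $\iota,p$ and any number of layers $\phi_i$. Let $\calI_w$ be the class of such machines whose layers are all near-injective. Let $\calE_w$ be the class in which each layer is near-injective or elementary.
\end{definition}

Every affine layer is near-injective. So is the coordinatewise application of a continuous monotone function $\sigma$, as one sees by replacing $\sigma(z)$ with $\sigma(z)\pm\eps z$. The coordinatewise application of an arbitrary continuous function is a composition of elementary layers.

\begin{lemma}\label{lem:normal}
\leavevmode
\begin{enumerate}
\item $\calI_w\subset\calE_w\subset\calI_{w+1}$.
\item If $w\ge\max(n,m)$, then every $\lm\in\calI_w$ is a locally uniform limit of maps $x\mapsto\Phi_1(x,0)$, where
\[
 \Phi=(\Phi_1,\Phi_2):\RR^n\times\RR^{w-n}\to\RR^m\times\RR^{w-m}
\]
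is continuous and injective.
\end{enumerate}
\end{lemma}

\begin{proof}
For part~1, it suffices to replace each layer $\phi$ by a near-injective layer $\tilde\phi$ on $\RR^w\times\RR$ with $\tilde\phi(x,0)=(\phi(x),0)$. If $\phi$ is near-injective, take $\phi\times\mathrm{id}$. If $\phi(x)=(h(x),x_2,\dots,x_w)$, take the limit as $\eps\to0$ of the injective layers
\[
 (x,z)\mapsto(z+h(x),x_2,\dots,x_w,\eps x_1).
\]
The other coordinates are treated in the same way.

For part~2, write $\iota$ as $x\mapsto(x,0)$ followed by an affine layer, and $p$ as an affine layer followed by the projection to $\RR^m$. Then approximate every layer by an injective one. Composition is continuous for locally uniform convergence.
\end{proof}

Part~2 is the reduction used by \citet{Johnson}, \citet{Li} and \citet{Hwang23}.

\subsection{Desuspension by Narrow Machines}

\begin{definition}
A based map $\alpha:S^n\to\Sigma^mY$ is \emph{compressible} if some based map $S^{n-1}\to\Sigma^{m-1}Y$ has the same stable class.
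\end{definition}

\begin{lemma}[Desuspension]\label{lem:desusp}
Let $n\ge 2$, let $Y$ be a based CW complex, and suppose $\alpha:S^n\to\Sigma^mY$ is not compressible. Then there is a continuous $f:[0,1]^n\to\RR^m$ such that $\|f\|\le1$ and $\|\lm-f\|\ge1$ for all $\lm\in\calI_{n+m-1}$.
\end{lemma}

\begin{proof}
Since $\Sigma^m(Y_+)\simeq S^m\vee\Sigma^mY$, we can lift $\alpha$ up to homotopy to a based map
\[
 \tilde\alpha:\RR^n\cup\{\infty\}\to\Sigma^m(Y_+)=(\RR^m\times Y)\cup\{*\}.
\]
The set $K:=\tilde\alpha^{-1}(\{|a|\le1\}\times Y)$ is a compact subset of $\RR^n$. After an affine change of variables, $K\subset[0,1]^n$. Write $\tilde\alpha=(f,y)$ on $K$, and note that $|f|=1$ on $\partial K$. By Tietze's theorem and a radial retraction, $f$ extends to the cube with $\|f\|\le1$.

Put $w=n+m-1$, and suppose $\|\lm-f\|<1$ for some $\lm\in\calI_w$. By Lemma~\ref{lem:normal} and continuity, there are an injective continuous map $\Phi:\RR^n\times\RR^{m-1}\to\RR^m\times\RR^{n-1}$ and numbers $\delta,\eta>0$ such that
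\begin{equation}\label{eq:close}
 |\Phi_1(x,z)-f(x)|<1-\eta\quad\text{on }Q:=K\times\{|z|\le\delta\}.
\end{equation}
Write $[a]\in S^m$ for the image of $a\in\RR^m$ when $\{|a|\ge\eta\}$ is collapsed to the base point. Write $[z]\in S^{m-1}$ for the image of $z$ when $\{|z|\ge\delta\}$ is collapsed. For $s\in[0,1]$, define $c_s:S^w\to S^m\wedge S^{m-1}\wedge Y_+$ by
\[
 c_s(x,z):=[(1-s)f(x)+s\Phi_1(x,z)]\wedge[z]\wedge y(x)\quad\text{on }Q,
\]
and by $c_s:=*$ outside $Q$. At a point of $\partial Q$ we have $|z|=\delta$ or $|f(x)|=1$. In both cases the formula gives $*$, by \eqref{eq:close}. Hence $c_s$ is a homotopy. Up to the order of the sphere coordinates, $c_0$ is homotopic to $\Sigma^{m-1}\tilde\alpha$.

By invariance of domain, $\Phi$ is an open embedding. Let $\Psi:S^w\to S^w$ equal $\Phi^{-1}$ on the image of $\Phi$, and $\infty$ elsewhere. This map is continuous and has degree $\pm1$. For $|a|\le\eta$, define $\gamma_a:S^{n-1}\to S^{m-1}\wedge Y_+$ by
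\[
 \gamma_a(b):=\begin{cases}[z]\wedge y(x)&\text{if }(a,b)=\Phi(x,z)\text{ with }(x,z)\in Q,\\ *&\text{otherwise.}\end{cases}
\]
If $(x,z)\in\partial Q$ and $|\Phi_1(x,z)|\le\eta$, then \eqref{eq:close} excludes $|f(x)|=1$, so $[z]=*$. Thus $\gamma_a(b)$ is jointly continuous in $(a,b)$.

Now $c_1\circ\Psi(a,b)=[a]\wedge\gamma_a(b)$ for $|a|\le\eta$, and $c_1\circ\Psi(a,b)=*$ for $|a|\ge\eta$. Replacing $\gamma_a$ by $\gamma_{sa}$ deforms this map to $\Sigma^m\gamma_0$. So $\gamma_0$ and $\tilde\alpha$ have the same stable class up to sign. We correct the sign by a reflection of $S^{n-1}$ and project $Y_+\to Y$. This shows that $\alpha$ is compressible, a contradiction.
\end{proof}

The proof is a $C^0$ version of the Pontryagin--Thom construction. The relation between desuspension, embeddings and Hopf invariants is classical \citep[see][]{KS}. Approximation of maps by embeddings is studied in \citet{RS}.

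\subsection{Existence of Incompressible Maps}

The following theorem is the technical core of this study.

\begin{theorem}\label{thm:exist}
If $n\ge25m$, there are a based CW complex $Y$ and a map $S^n\to\Sigma^mY$ that is not compressible.
\end{theorem}

The proof occupies Appendices~\ref{app:filt}--\ref{app:exist}, and we outline it here. If $Y$ were a sphere, we would need detailed knowledge of the homotopy groups of spheres. We take $Y=\Omega^\infty Z$ instead, so that every Hopf invariant is realized (Corollary~\ref{cor:hopf}). It then suffices to find a class in $\pi_{n-m}(D_mZ)$ whose image in $\pi_{n-m}(D_\infty Z)$ does not come from $D_{m-1}Z$.

For $Z=\Sigma^t\ku$, multiplication maps $\pi_*(D_mZ)$ to the $\ku$-homology of a stunted projective space, where the fundamental class has the analogous property. There are $m-1$ obstructions to lifting this class, and they lie in Tate cohomology groups. We show that certain submodules of $A_h$ are free over $\Zl[C_2]$ in about one degree $h$ out of every eight. Multiplying into these degrees removes the obstructions one at a time, at a total cost linear in $m$. This settles odd $n$, and replacing $\ku$ by the fiber of its rationalization settles even $n$. The idea of reading a Hopf invariant in $K$-theory goes back to \citet{AA}.

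\subsection{Main Theorem}

\begin{theorem}[Width Threshold]\label{thm:main}
\leavevmode
\begin{enumerate}
\item Let $n\ge25m$. There is a continuous $f:[0,1]^n\to\RR^m$ with $\|f\|\le1$ such that
\[
 \|\lm-f\|\ge1
\]
for every $\lm\in\calI_w$ with $w\le n+m-1$, and for every $\lm\in\calE_w$ with $w\le n+m-2$.
\item Let $\phi:\RR^n\times\Xi\to\RR^m$ be a feature map such that the functions $\phi(\bullet,\xi)$ are continuous and span a dense subspace of $C([0,1]^n;\RR^m)$. Then the machines in $\calI_{n+m}$ built from the invertible layers
\begin{equation}\label{eq:shear}
 (x,y)\mapsto(x,\,y+\gamma\,\phi(x,\xi)),\qquad \gamma\in\RR,\ \xi\in\Xi,
\end{equation}
are dense in $C([0,1]^n;\RR^m)$.
\end{enumerate}
In particular, for $n\ge 25m$, the class $\calI_w$ is universal if and only if $w\ge n+m$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:normal}, all the machines in part~1 belong to $\calI_{n+m-1}$. So part~1 follows from Theorem~\ref{thm:exist} and Lemma~\ref{lem:desusp}. For part~2, take $\iota(x)=(x,0)$ and $p(x,y)=y$. A machine with $L$ layers then computes $\sum_{i=1}^L\gamma_i\phi(x,\xi_i)$.
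\end{proof}

Outside the range $n\ge25m$, we have the following bound.

\begin{theorem}\label{thm:all}
Let $m\le2n$. Then $\calI_w$ is not universal for $w\le n+\lfloor m/2\rfloor$, and $\calE_w$ is not universal for $w\le n+\lfloor m/2\rfloor-1$.
\end{theorem}

The proof, in Appendix~\ref{app:all}, uses only transversality and the Borsuk--Ulam theorem.

\begin{remark}
\leavevmode
\begin{enumerate}
\item Part~2 of Theorem~\ref{thm:main} is the familiar register construction \citep{Hanin,Kidger}. It unrolls a shallow machine, such as a discretized ridgelet expansion, along the depth. The new statement is part~1: no use of near-injective layers needs less width than this unrolling.
\item The constant $1$ in part~1 is the best possible, since the zero machine attains it. By density, a polynomial target gives the same conclusion with $1-\eps$ in place of $1$.
\item A hypothesis of the form $n\ge Cm$ is needed. For $m\ge n+2$, the upper bound $\max(2n+1,m)$ of \citet{Hwang23} is smaller than $n+m$. We do not claim that $25$ is optimal.
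\end{enumerate}
\end{remark}

\section{Example: Deep Fully-Connected Network}\label{sec:fc}

A fully-connected network alternates affine maps with a coordinatewise activation $\sigma$. Its width is the largest number of neurons in a hidden layer.

\begin{corollary}\label{cor:fc}
Let $n\ge25m$.
\begin{enumerate}
\item For ReLU, $\wmin=n+m$.
\item For every continuous monotone $\sigma$, $\wmin\ge n+m$.
\item For every continuous $\sigma$, $\wmin\ge n+m-1$. This holds even if each neuron chooses its own activation depending on the target.
\end{enumerate}
\end{corollary}

\begin{proof}
After padding with unused neurons, a network of width $w$ lies in $\calE_w$. It lies in $\calI_w$ if $\sigma$ is monotone. Theorem~\ref{thm:main} gives the lower bounds. ReLU networks of width $n+m$ are universal by \citet{Hanin}.
\end{proof}

For instance, the minimum ReLU width is $794$ for $(n,m)=(784,10)$, and $3172$ for $(n,m)=(3072,100)$. \citet{Kidger} proved that width $n+m+2$ suffices for every continuous non-affine $\sigma$ that is continuously differentiable with nonzero derivative at some point. So for all such activations, including GELU and SiLU, Corollary~\ref{cor:fc} places $\wmin$ between $n+m-1$ and $n+m+2$.

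\section{Example: Invertible and Residual Networks}\label{sec:inv}

Coupling layers, invertible residual blocks and flows of Lipschitz vector fields are injective. Theorem~\ref{thm:main} therefore bounds their state dimension from below, however large the networks inside the layers may be.

An augmented neural ODE \citep{Dupont,Zhang} appends $k$ zeros to its input, applies a flow on $\RR^{n+k}$, and reads the result through an affine map. The layer \eqref{eq:shear} is both an additive coupling layer and the time-one flow of the vector field $(0,\gamma\phi(x,\xi))$. Hence, for $n\ge25m$, the least augmentation that makes neural ODEs or coupling networks universal is exactly $k=m$.

A residual block $x\mapsto x+c\,\sigma(a\cdot x-b)$ with one inner neuron need not be injective, but it is elementary in suitable linear coordinates. The minimum block width of such networks is studied by \citet{Zhou}. For $n\ge 25m$, it is at least $n+m-1$ for every continuous $\sigma$.

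\section{Example: Deep Group Convolutional Network}\label{sec:gc}

Let a group $G$ act on $\RR^w$ by homeomorphisms. \citet{Sonoda} turn any map $\phi_0$ into the joint-equivariant feature map $\phi(x,g)=g\cdot\phi_0(g^{-1}\cdot x)$. If $\phi_0$ is near-injective, so is each $\phi(\bullet,g)$. Thus Theorem~\ref{thm:main} applies to compositions of these maps, whether or not the representation of $G$ on functions is irreducible.

One might hope that less width is needed when only equivariant targets are to be approximated. For finite groups this is not so.

\begin{corollary}
Let a finite group $G$ act linearly on $\RR^n$ and $\RR^m$, faithfully on $\RR^n$, and let $n\ge25m$. Then $\calI_w$ approximates every continuous equivariant map $\RR^n\to\RR^m$ uniformly on compact sets if and only if $w\ge n+m$. At width $n+m$, invertible group-convolutional layers suffice.
\end{corollary}

\begin{proof}
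The fixed spaces of the elements $g\ne1$ are finitely many proper subspaces, so some small cube $Q$ has pairwise disjoint images $gQ$. Transfer the target of Theorem~\ref{thm:main} to $Q$ by an affine map, and extend it equivariantly to $\bigcup_ggQ$. Extend it continuously to $\RR^n$ and average over $G$. The result is equivariant, and it cannot be approximated on $Q$ if $w<n+m$.

Conversely, let $\sigma$ be continuous and not a polynomial. The functions $c\,\sigma(a\cdot x-b)$ span a space that is dense for uniform convergence on compact sets \citep{Leshno}. Averaging over $G$ shows that the features
\[
 \phi(x,(a,b,c)):=\sum_{g\in G}\sigma(a\cdot g^{-1}x-b)\,gc
\]
span a dense subspace of the equivariant maps. With these features, the layers \eqref{eq:shear} are invertible and equivariant.
\end{proof}

\section{Discussion}

When the input dimension is at least $25$ times the output dimension, uniform universality requires room for the input and the output side by side. Approximation in $L^p$ requires only the larger of the two. The obstruction uses nothing about the layers except their topology, which is why one argument covers all the examples above. It complements the criterion of \citet{Sonoda}: irreducibility addresses machines of unbounded width, and desuspension limits what survives when the width is fixed.

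Three questions remain. For $n/25<m\le 2n$ we do not know the exact threshold in general, although Theorem~\ref{thm:all} determines $\wmin-n$ for ReLU within a factor of two. We do not know whether a non-monotone activation can really save one neuron when $n\ge25m$. Finally, the target in Theorem~\ref{thm:main} comes from an existence proof, and we have no estimate of its Lipschitz constant.

\begin{thebibliography}{99}\small
\bibitem[Adams(1974)]{Adams} Adams, J.~F. \emph{Stable Homotopy and Generalised Homology}. University of Chicago Press, 1974.
\bibitem[Adams \& Atiyah(1966)]{AA} Adams, J.~F. and Atiyah, M.~F. $K$-theory and the Hopf invariant. \emph{Quart. J. Math.}, 17, 1966.
\bibitem[Behrens et~al.(2019)]{BOSS} Behrens, M., Ormsby, K., Stapleton, N., and Stojanoska, V. On the ring of cooperations for 2-primary topological modular forms. \emph{J. Topology}, 12, 2019.
\bibitem[Bhargava(1997)]{Bhargava} Bhargava, M. $P$-orderings and polynomial functions on arbitrary subsets of Dedekind rings. \emph{J. reine angew. Math.}, 490, 1997.
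\bibitem[Cai(2023)]{Cai} Cai, Y. Achieve the minimum width of neural networks for universal approximation. \emph{ICLR}, 2023.
\bibitem[Cand\`es(1998)]{Candes} Cand\`es, E.~J. \emph{Ridgelets: Theory and Applications}. PhD thesis, Stanford University, 1998.
\bibitem[Cybenko(1989)]{Cybenko} Cybenko, G. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2, 1989.
\bibitem[Dupont et~al.(2019)]{Dupont} Dupont, E., Doucet, A., and Teh, Y.~W. Augmented neural ODEs. \emph{NeurIPS}, 2019.
\bibitem[Hanin \& Sellke(2017)]{Hanin} Hanin, B. and Sellke, M. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
\bibitem[Hornik et~al.(1989)]{Hornik} Hornik, K., Stinchcombe, M., and White, H. Multilayer feedforward networks are universal approximators. \emph{Neural Networks}, 2, 1989.
\bibitem[Hwang(2023)]{Hwang23} Hwang, G. Minimum width for deep, narrow MLP: A diffeomorphism approach. arXiv:2308.15873, 2023.
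\bibitem[Hwang(2025)]{Hwang25} Hwang, G. Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. \emph{NeurIPS}, 2025.
\bibitem[Johnson(2019)]{Johnson} Johnson, J. Deep, skinny neural networks are not universal approximators. \emph{ICLR}, 2019.
\bibitem[Kidger \& Lyons(2020)]{Kidger} Kidger, P. and Lyons, T. Universal approximation with deep narrow networks. \emph{COLT}, 2020.
\bibitem[Kim et~al.(2024)]{Kim} Kim, N., Min, C., and Park, S. Minimum width for universal approximation using ReLU networks on compact domain. \emph{ICLR}, 2024.
\bibitem[Koschorke \& Sanderson(1978)]{KS} Koschorke, U. and Sanderson, B. Self-intersections and higher Hopf invariants. \emph{Topology}, 17, 1978.
\bibitem[Leshno et~al.(1993)]{Leshno} Leshno, M., Lin, V.~Y., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
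\bibitem[Li et~al.(2023)]{Li} Li, L., Duan, Y., Ji, G., and Cai, Y. Minimum width of leaky-ReLU neural networks for uniform universal approximation. \emph{ICML}, 2023; revised version at arXiv:2305.18460.
\bibitem[Lu et~al.(2017)]{Lu} Lu, Z., Pu, H., Wang, F., Hu, Z., and Wang, L. The expressive power of neural networks: A view from the width. \emph{NeurIPS}, 2017.
\bibitem[May(1972)]{May72} May, J.~P. \emph{The Geometry of Iterated Loop Spaces}. Lecture Notes in Math. 271, Springer, 1972.
\bibitem[May(1977)]{May77} May, J.~P. \emph{$E_\infty$ Ring Spaces and $E_\infty$ Ring Spectra}. Lecture Notes in Math. 577, Springer, 1977.
\bibitem[Milgram(1974)]{Milgram} Milgram, R.~J. \emph{Unstable Homotopy from the Stable Point of View}. Lecture Notes in Math. 368, Springer, 1974.
\bibitem[Murata(1996)]{Murata} Murata, N. An integral representation of functions using three-layered networks and their approximation bounds. \emph{Neural Networks}, 9, 1996.
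\bibitem[Park et~al.(2021)]{Park} Park, S., Yun, C., Lee, J., and Shin, J. Minimum width for universal approximation. \emph{ICLR}, 2021.
\bibitem[Ren \& Lim(2026)]{RenLim} Ren, J. and Lim, L.-H. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.
\bibitem[Repov\v{s} \& Skopenkov(1998)]{RS} Repov\v{s}, D. and Skopenkov, A.~B. A deleted product criterion for approximability of maps by embeddings. \emph{Topology Appl.}, 87, 1998.
\bibitem[Sonoda et~al.(2025)]{Sonoda} Sonoda, S., Hashimoto, Y., Ishikawa, I., and Ikeda, M. Deep ridgelet transform and unified universality theorem for deep and shallow joint-group-equivariant machines. \emph{ICML}, 2025. arXiv:2405.13682.
\bibitem[Zhang et~al.(2020)]{Zhang} Zhang, H., Gao, X., Unterman, J., and Arodz, T. Approximation capabilities of neural ODEs and invertible residual networks. \emph{ICML}, 2020.
\bibitem[Zhou et~al.(2026)]{Zhou} Zhou, Q., Zhou, X., and Yang, X.-S. Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597, 2026.
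\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:hopf}}\label{app:hopf}

The space $Y$ is $(t-1)$-connected. In Theorem~\ref{thm:may}, the pair $(F_j,F_{j-1})$ is therefore $(jt-1)$-connected. For $q\le3t-2$ we obtain
\[
 \pi_q(\Omega^m\Sigma^mY,Y)\cong\pi_q(F_2,F_1)\cong\pi_q(D_mY)\cong\pi_q(D_m\Sigma^\infty Y)\cong\pi_q(D_mZ).
\]
The second isomorphism is homotopy excision. The third is Freudenthal's theorem, since $D_mY$ is $(2t-1)$-connected. For the fourth, the counit $\Sigma^\infty Y\to Z$ is onto on homotopy groups, and Freudenthal's theorem shows that its fiber is $2t$-connective. So the fiber of $D_m\Sigma^\infty Y\to D_mZ$ is $3t$-connective.

Define $H_m$ as $\pi_q(\Omega^m\Sigma^mY)\to\pi_q(\Omega^m\Sigma^mY,Y)$ followed by these isomorphisms. All the maps are compatible with increasing $m$. Since $Y$ is an infinite loop space, it is a retract of $\Omega^m\Sigma^mY$. The exact sequence of the pair then shows that $H_m$ is onto. \qed

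\subsection{Filtration of Homotopy Orbits}\label{app:filt}

Let $S^{a\lambda}$ be the one-point compactification of $\RR^a$, with $T$ acting by $-1$. For a $C_2$-spectrum $E$ and $0\le c\le d\le\infty$, put
\[
 E_c^d:=(S^d_+/S^{c-1}_+)\wedge_{C_2}E,
\]
with the antipodal action on $S^d$. If $T$ acts trivially on $E$, this is $E\wedge\RP_c^d$, where $\RP_c^d=\RP^d_+/\RP^{c-1}_+$. There are cofiber sequences
\[
 E_c^{s-1}\to E_c^d\to E_s^d\qquad(c<s\le d),
\]
and $E_s^s\simeq\Sigma^sE$. We call the image of a class under $E_c^d\to E_d^d$ its \emph{top coefficient}.

We have $S^d_+/S^{c-1}_+\cong S^{d-c}_+\wedge S^{c\lambda}$. Also, $S^a\wedge S^a$ with the swap action is $\Sigma^aS^{a\lambda}$. Hence
\begin{equation}\label{eq:shift}
 (S^{a\lambda}\wedge E)_c^d\simeq E_{c+a}^{d+a},\qquad D_m(\Sigma^aZ)\simeq\Sigma^a(Z\wedge Z)_a^{a+m-1},
\end{equation}
compatibly with the cofiber sequences.

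\begin{lemma}\label{lem:descent}
Let $c<s<d$, and let $\psi:E\to E'$ be an equivariant map that induces zero from $\Tate(\pi_{N-s}E)$ to $\Tate(\pi_{N-s}E')$. If $z\in\pi_N(E_c^d)$ comes from $E_c^s$, then $\psi z$ comes from $(E')_c^{s-1}$.
\end{lemma}

\begin{proof}
The boundary map $\pi_*(E_s^s)\to\pi_{*-1}(E_{s-1}^{s-1})$ is, up to sign, the cellular boundary $1+(-1)^sT$. Lift $z$ to $z_0\in\pi_N(E_c^s)$. Since $s>c$, the top coefficient of $z_0$ lies in the kernel of $1+(-1)^sT$. By hypothesis, the top coefficient of $\psi z_0$ lies in the image of $1+(-1)^{s+1}T$. So it equals the top coefficient of $\partial\ell$ for some $\ell\in\pi_{N+1}((E')_{s+1}^{s+1})$, where $\partial$ is the boundary map to $\pi_N((E')_c^s)$. Then $\psi z_0-\partial\ell$ comes from $(E')_c^{s-1}$. It maps to $\psi z$, because $s+1\le d$.
\end{proof}

\subsection{Free Modules of Integer-Valued Polynomials}\label{app:free}

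Let $\nu$ be the $2$-adic valuation, and let $s_2(r)$ be the sum of the binary digits of $r$. Put
\[
 \omega_r:=r+\nu(r!)=2r-s_2(r),\qquad e_j:=8j+3-2\lceil s_2(j)/2\rceil\quad(j\ge0).
\]
Then $e_j$ is odd, and
\begin{equation}\label{eq:good}
 \omega_{4j+1}=8j+1-s_2(j)\ \le\ e_j\ \le\ 8j+3-s_2(j)=\omega_{4j+2}.
\end{equation}
Let $T$ act on $A_h$ by exchanging $\sx$ and $\sy$.

\begin{lemma}\label{lem:free}
For $e=e_j$, the module $J_e:=\{F\in A_e\mid F(1,1)=F(-1,1)=0\}$ is free over $\Zl[C_2]$.
\end{lemma}

\begin{proof}
Consider the sequence and the polynomials
\[
 c_0,c_1,c_2,\ldots:=1,-1,\ 5,-5,\ 5^{-1},-5^{-1},\ 5^2,-5^2,\ 5^{-2},\ldots,\qquad P_r:=\prod_{i<r}(\sx-c_i\sy).
\]
We claim that
\begin{equation}\label{eq:order}
 \nu(P_r(c,1))\ge\omega_r\quad\text{for all }c\in\Zl^\times,\quad\text{with equality for }c=c_r .
\end{equation}
In other words, the sequence is a $2$-ordering in the sense of \citet{Bhargava}.

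Every $2$-adic unit is $\pm5^z$ for a $2$-adic integer $z$. We have $\nu(5^z-5^i)=2+\nu(z-i)$ and $\nu(5^z+5^i)=1$. Suppose that $k$ of the numbers $c_0,\dots,c_{r-1}$ have the same sign $\pm$ as $c=\pm5^z$. Then $k\ge\lfloor r/2\rfloor$, and the exponents of these $k$ numbers are consecutive integers. Binomial coefficients are $2$-adic integers, so
\[
 \nu(P_r(c,1))\ge 2k+\nu(k!)+(r-k)\ge r+\lfloor r/2\rfloor+\nu(\lfloor r/2\rfloor!)=\omega_r .
\]
For $c=c_r$ we have $k=\lfloor r/2\rfloor$, and $z$ is adjacent to the interval of exponents. Both inequalities are then equalities, which proves \eqref{eq:order}.

Let $S:=\{c_0,\dots,c_{4j+1}\}=\{\pm5^i\mid |i|\le j\}$, and consider the evaluation map
\[
 \mathrm{ev}:A_e\to\Zl^{S},\qquad F\mapsto\bigl(2^{-e}F(c,1)\bigr)_{c\in S}.
\]
For $r\le4j+1$ we have $r\le\omega_r\le e$ by \eqref{eq:good}. So $2^{e-\omega_r}\sy^{e-r}P_r$ belongs to $A_e$. By \eqref{eq:order}, the images of these forms make up a triangular matrix with units on the diagonal. Hence $\mathrm{ev}$ is onto.

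The kernel consists of multiples of $P:=P_{4j+2}$ in $\Zl[\sx,\sy]$, since $P$ is monic in $\sx$. Conversely, every homogeneous multiple of degree $e$ belongs to $A_e$, because $\omega_{4j+2}\ge e$. The kernel therefore has the basis $P\sx^a\sy^b$ with $a+b=e-4j-2$. This sum is odd and $TP=-P$. So $T$ exchanges the basis elements in pairs up to sign, and the kernel is free over $\Zl[C_2]$.

Finally, $\mathrm{ev}$ identifies $J_e/\ker(\mathrm{ev})$ with $\Zl^{S\setminus\{\pm1\}}$. We have $(TF)(c,1)=c^eF(c^{-1},1)$, and $c\mapsto c^{-1}$ has no fixed point in $S\setminus\{\pm1\}$. So this quotient is also free, and hence so is $J_e$.
\end{proof}

\subsection{Lifting the Fundamental Class}\label{app:lift}

Give $R=\ku\wedge\ku$ the swap action and $\ku$ the trivial action. Then the multiplication $\mu:R\to\ku$ is an equivariant map of $E_\infty$ rings. Let $I$ be its fiber, so that $I\to R\to\ku$ is an equivariant cofiber sequence of $R$-modules.

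The map $\mu$ is onto on homotopy groups, and it sends $F\in A_h$ to $2^{-h}F(1,1)\beta^h$. Thus $\pi_*I$ is a subgroup of $\pi_*R$, and $\pi_{2h}I$ modulo torsion is $\{F\in A_h\mid F(1,1)=0\}$. The odd homotopy groups of $I$ are torsion. Since $\pi_0R=\Zl$ and $\pi_1R=0$, we have $\pi_0I=\pi_1I=0$.

Let $W:=S^2\wedge S^2=\Sigma^2S^{2\lambda}$ with the swap action, and write $W^k$ for its $k$-th smash power. The involution has degree one on $W$, so $\pi_{i+4k}(W^k\wedge E)\cong\pi_iE$ as $C_2$-modules.

The smash product is the coproduct of $E_\infty$ rings. So the maps $\mathrm{id}$ and $T$ define a map $R\wedge R\to R$, which is equivariant when $T$ swaps the two copies of $R$ in the source. Composing it with $\rho\wedge\rho$, for $\rho\in\pi_2R$, gives the \emph{norm}
\[
 N_\rho:W\to R .
\]
This is an equivariant map whose underlying class is $\rho\cdot T\rho$. Multiplication by $N_\rho$ gives compatible equivariant maps $W\wedge E\to E$ for $E=I,R,\ku$.

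We use $\rho=u$ and $\rho=\tau$, where $\tau\in\pi_2R$ is a class with image $\sx+\sy\in A_1$. Note that $\mu u=\mu\tau=\beta$. By Theorem~\ref{thm:adams}, $N_u$ annihilates the torsion in $\pi_*I$.

\begin{lemma}\label{lem:schedule}
There are integers $\kappa_i$ and $k_i\ge0$ for $i\ge-1$, and products $g_i$ of $k_i$ factors each equal to $N_u$ or $N_\tau$, with the following properties.
\begin{enumerate}
\item $\kappa_{-1}=0$, $\kappa_0=1$, $\kappa_1=2$, and $\kappa_{i+1}=\kappa_i+4k_i+1$.
\item Multiplication by $g_i$ is zero on $\Tate(\pi_{\kappa_i}I)$.
\item $\kappa_i\le8i-5$ for $i\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $N_uN_\tau^r$ is zero on $\Tate(\pi_{2h}I)$ whenever $h<e_j\le h+2r$ for some $j$. Modulo torsion, $N_\tau^r$ is multiplication by $(\sx+\sy)^{2r}$. This map factors equivariantly through $J_{e_j}$, because $(\sx+\sy)^{e_j-h}$ vanishes at $(-1,1)$. By Lemma~\ref{lem:free} it is zero on Tate cohomology. By the long exact sequence in Tate cohomology, the image of $\Tate(\pi_{2h}I)$ under $N_\tau^r$ therefore comes from the torsion subgroup of $\pi_{2h+4r}I$. This subgroup is annihilated by $N_u$.

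Now put $h_0:=1$, and
\[
 h_{j+1}:=\begin{cases}e_j+5,&j\text{ even},\\ e_j+6,&j\text{ odd}.\end{cases}
\]
We always have $s_2(j+1)\le s_2(j)+1$, and $s_2(j+1)\le s_2(j)$ for odd $j$. So $e_{j+1}-e_j$ is at least $6$, and at least $8$ for odd $j$. Together with $e_0=3$, this gives $h_j<e_j$ for all $j$.

Put $r_j:=\lceil(e_j-h_j)/2\rceil$. The number $h_j$ is odd exactly when $j$ is even. So $h_j+2r_j$ equals $e_j$ for even $j$ and $e_j+1$ for odd $j$. In both cases $h_{j+1}=h_j+2r_j+5$.

Take $g_{-1}=g_0=1$, and for $j\ge0$ take
\[
 \kappa_{2j+1}:=2h_j,\quad g_{2j+1}:=N_uN_\tau^{r_j},\qquad
 \kappa_{2j+2}:=2h_{j+1}-5,\quad g_{2j+2}:=N_u .
\]
Property~1 follows from $h_{j+1}=h_j+2r_j+5$. Property~2 holds for $i\le0$ because the groups vanish. It holds for odd $i\ge1$ by the first paragraph, and for even $i\ge2$ because $\kappa_i$ is odd. For property~3, note that $e_j\le8j+3$, and $e_j\le8j+1$ for odd $j$. Hence $h_{j+1}\le8j+8$, which gives $\kappa_{2j+1}\le16j+2$ and $\kappa_{2j+2}\le16j+11$.
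\end{proof}

\begin{lemma}\label{lem:lift}
Let $m\ge2$ and $\epsilon\in\{0,1\}$. There is an integer $\Delta\equiv2\epsilon\pmod4$ with $0\le\Delta\le7m-4$ that has the following property. For every $t\ge1$ such that $d:=t+m-1$ is odd, there is a class $\theta\in\pi_{d+\Delta}(R_t^d)$ whose image in $\pi_{d+\Delta}(\ku_d^\infty)$ is nonzero.
\end{lemma}

\begin{proof}
Put $i_0:=2\epsilon-1$, so that $\kappa_{i_0}=2\epsilon$. Let $g$ be the product of $g_{i_0},\dots,g_{i_0+m-2}$, and let $k$ be its total number of factors. Put $\Delta:=2\epsilon+4k$ and $N:=d+\Delta$. By Lemma~\ref{lem:schedule},
\[
 \Delta+m-1=\kappa_{i_0+m-1}\le\kappa_m\le8m-5,
\]
so $\Delta\le7m-4$.

The manifold $\RP^{d+2k}$ has odd dimension. It is therefore stably complex, and it has a fundamental class in $\ku$-homology. Multiplying this class by $\beta^\epsilon$ and using \eqref{eq:shift}, we get
\[
 \zeta\in\pi_N\bigl((W^k\wedge\ku)_{t-1}^d\bigr)\cong\pi_{d+2k+2\epsilon}\bigl(\ku\wedge\RP_{t-1+2k}^{d+2k}\bigr)
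\]
with top coefficient $\pm\beta^\epsilon$. Consider its boundary $\partial\zeta\in\pi_{N-1}((W^k\wedge I)_{t-1}^d)$. Say that a class in $\pi_*(E_{t-1}^d)$ has \emph{filtration $\le s$} if it comes from $E_{t-1}^s$. The top coefficient of $\partial\zeta$ vanishes, because $\mu$ is onto on homotopy groups. So $\partial\zeta$ has filtration $\le d-1$.

Apply $g_{i_0},g_{i_0+1},\dots$ to $\partial\zeta$ in turn. Let $1\le a\le m-1$, and suppose that after $a-1$ steps the class has filtration $\le d-a$. It lies in $\pi_{N-1}((W^{k'}\wedge I)_{t-1}^d)$, where $k'$ is the number of unused factors. The group to which Lemma~\ref{lem:descent} refers is
\[
 \pi_{N-1-(d-a)}(W^{k'}\wedge I)\cong\pi_{2\epsilon+4(k-k')+a-1}I=\pi_{\kappa_{i_0+a-1}}I .
\]
The next map $g_{i_0+a-1}$ is zero on its Tate cohomology, and $t-1<d-a<d$. So after $a$ steps the class has filtration $\le d-a-1$.

After $m-1$ steps, $\partial(g\zeta)=g\,\partial\zeta$ has filtration $\le d-m=t-1$. It therefore maps to zero in $\pi_{N-1}(I_t^d)$. Hence the image of $g\zeta$ in $\pi_N(\ku_t^d)$ lifts to a class $\theta\in\pi_N(R_t^d)$.

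Each norm acts on $\pi_*\ku$ as $\beta^2$, so the top coefficient of $g\zeta$ is $\pm\beta^{\Delta/2}$. The image of $\theta$ in $\pi_N(\ku\wedge\RP_d^\infty)$ is thus $\pm\beta^{\Delta/2}$ on the bottom cell. Since $d$ is odd, the reduced integral homology of $\RP_d^\infty$ is $\ZZ/2$ in the degrees $d,d+2,\dots$, and zero otherwise. The Atiyah--Hirzebruch spectral sequence is concentrated in odd total degrees, so it collapses. Therefore this image is nonzero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

For $m=1$, let $Y$ be the torus of dimension $n-1$. Its top cell splits off after one suspension, which gives a map $S^n\to\Sigma Y$ that is nonzero on $H_n$. This map is not compressible, since $\pi_{n-1}Y=0$.

Now let $m\ge2$, and put $q:=n-m$. It suffices to find $t\ge2$ with $q\le3t-2$, a $t$-connective spectrum $Z$, and
\begin{equation}\label{eq:goal}
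 \text{a class in }\pi_q(D_mZ)\text{ with nonzero image in }\pi_q(D_\infty Z/D_{m-1}Z).
\end{equation}
Indeed, by Corollary~\ref{cor:hopf} this class is $H_m(\alpha)$ for some $\alpha:S^n\to\Sigma^mY$ with $Y=\Omega^\infty Z$. If $\alpha$ had the stable class of some $\gamma:S^{n-1}\to\Sigma^{m-1}Y$, then $H_m(\alpha)$ and $H_{m-1}(\gamma)$ would agree in $\pi_q(D_\infty Z)$. This would contradict \eqref{eq:goal}.

\paragraph{Choice of $t$.}
Let $n_0$ be the odd number among $n$ and $n-1$. Choose $\epsilon$ with $n_0+1\equiv2\epsilon\pmod4$, and take $\Delta$ from Lemma~\ref{lem:lift}. Define $t$ by
\[
 n_0=2(t+m)-1+\Delta .
\]
Then $t+m$ is an even integer, so $d:=t+m-1$ is odd. From $n_0+1\ge25m$ and $3\Delta\le21m-12$ we get
\[
 2t\ge23m-\Delta\ge2(m+\Delta+2).
\]
Consequently $q\le n_0+1-m=2t+m+\Delta\le3t-2$. Put $N:=d+\Delta=n_0-m-t$, and let $\theta\in\pi_N(R_t^d)$ be the class from Lemma~\ref{lem:lift}.

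\paragraph{The case of odd $n$.}
Take $Z:=\Sigma^t\ku$. By \eqref{eq:shift},
\[
 \pi_q(D_mZ)=\pi_N(R_t^d),\qquad \pi_q(D_\infty Z/D_{m-1}Z)=\pi_N(R_d^\infty).
\]
The image of $\theta$ in the second group is nonzero, since its image in $\pi_N(\ku_d^\infty)$ is nonzero. So $\theta$ satisfies \eqref{eq:goal}.

\paragraph{The case of even $n$.}
Let $\ku'$ be the fiber of the rationalization map $\ku\to\ku_\QQ$. It is $(-1)$-connective and rationally trivial. Put $R':=\ku'\wedge\ku'$ with the swap action, and take $Z:=\Sigma^{t+1}\ku'$. Then $Z$ is $t$-connective, and \eqref{eq:shift} gives
\[
 \pi_q(D_mZ)=\pi_N\bigl((R')_{t+1}^{d+1}\bigr),\qquad \pi_q(D_\infty Z/D_{m-1}Z)=\pi_N\bigl((R')_{d+1}^\infty\bigr).
\]

Let $E$ be the cofiber of the equivariant map $R'\to R$. Since $\ku'\wedge\ku_\QQ\simeq0$, the underlying spectrum of $R'$ is $\ku'\wedge\ku$, and that of $E$ is $\ku_\QQ\wedge\ku$. Hence $\Tate(\pi_*E)=0$. The image of $\theta$ in $\pi_N(E_t^{d+1})$ comes from $E_t^d$. We apply Lemma~\ref{lem:descent} to the identity of $E$ for $s=d,\dots,t+1$, and find that this image comes from $E_t^t$. So it vanishes in $\pi_N(E_{t+1}^{d+1})$. Therefore the image of $\theta$ in $\pi_N(R_{t+1}^{d+1})$ lifts to a class
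\[
 \theta'\in\pi_N\bigl((R')_{t+1}^{d+1}\bigr).
\]

Since $m\ge2$, we have $t+1\le d$, so $\theta'$ has an image in $\pi_N((R')_d^\infty)$. Suppose that $\theta'$ vanished in $\pi_N((R')_{d+1}^\infty)$. Then this image would come from $\pi_N((R')_d^d)=\pi_\Delta R'$. This is a torsion group, so it maps to zero in $\pi_N(\ku_d^d)=\pi_\Delta\ku$. Thus $\theta'$ would map to zero in $\pi_N(\ku_d^\infty)$. But its image there is that of $\theta$, which is nonzero. So $\theta'$ satisfies \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

The Borsuk--Ulam theorem was used by \citet{Hwang25} for approximation with derivatives. Here we apply it to a family of pairs of points that persists under uniform perturbations.

Put $j:=n-\lceil m/2\rceil$. Then $0\le j\le n-1$ and $m+j=n+\lfloor m/2\rfloor\ge\max(n,m)$. We work on the cube $Q=[-2,2]^n$. By Lemma~\ref{lem:normal}, it suffices to find a continuous $f$ and a number $\delta>0$ such that no continuous map $(f',g):Q\to\RR^m\times\RR^j$ with $|f'-f|\le\delta/4$ on $Q$ is injective.

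\paragraph{The target.}
Let $S^j$ be the unit sphere of $\RR^{j+1}\subset\RR^n$, and put $\Gamma:=\{(s,-s)\mid s\in S^j\}\subset\RR^{2n}$. Let $V$ be the space of smooth functions $h$ on $\RR^n$ with $h(s)=h(-s)$ for all $s\in S^j$. For $h\in V$, the function $h(x)-h(x')$ vanishes on $\Gamma$. Its differential $(dh_s,-dh_{-s})$ thus lies in the conormal space
\[
 \{(\xi,\xi')\mid \xi-\xi'\perp T_sS^j\},
\]
which has dimension $2n-j$. Every $(\xi,\xi')$ in this space arises in this way. To see this, take an even function with differential $\xi$ at $s$. Add to it a function that is supported near $-s$, vanishes on $S^j$, and has differential $\xi-\xi'$ at $-s$.

By compactness, some finite-dimensional subspace $V_0\subset V$ maps onto every conormal space. In a space of dimension $2n-j$, the linearly dependent $m$-tuples form a finite union of submanifolds of codimension at least $2n-j-m+1$. This exceeds $j=\dim\Gamma$. By parametric transversality, there is an $f\in V_0^m$ such that $F(x,x'):=f(x)-f(x')$ is a submersion at every point of $\Gamma$.

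\paragraph{A family of pairs.}
Let $T(x,x'):=(x',x)$, and let $B_s:\RR^m\to\RR^{2n}$ be the Moore--Penrose right inverse of $dF_{(s,-s)}$. Since $F\circ T=-F$ and $T$ is orthogonal, we have $B_{-s}=-TB_s$. Define
\[
 \psi(s,a):=(s,-s)+\delta B_sa,\qquad s\in S^j,\ a\in\RR^m,\ |a|\le1 .
\]
Then $\psi(-s,-a)=T\psi(s,a)$. Choose $\delta$ so small that $\psi$ takes values in $Q\times Q$ away from the diagonal, and $|F(\psi(s,a))-\delta a|\le\delta/4$.

\paragraph{A collision.}
Given $(f',g)$ as above, write $\psi(s,a)=(x,x')$ and put
\[
 U(s,a):=\bigl(f'(x)-f'(x'),\ g(x)-g(x')\bigr)\in\RR^m\times\RR^j .
\]
This map is odd, and its first component is within $3\delta/4$ of $\delta a$. Extend it to the sphere $\partial(D^{j+1}\times D^m)$ by
\[
 U(rs,a):=rU(s,a)+(1-r)(\delta a,0),\qquad 0\le r\le1,\ s\in S^j,\ |a|=1 .
\]
The extension is continuous and odd, and it does not vanish where $|a|=1$. By the Borsuk--Ulam theorem, an odd continuous map $S^{j+m}\to\RR^{j+m}$ has a zero. So $U(s,a)=0$ for some $s\in S^j$ and $|a|<1$. The corresponding points $x\ne x'$ have the same image under $(f',g)$. \qed

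\end{document}
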